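# Square-Root Regret in Generalized Linear Click Bandits Can Require Memory Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that learns a generalized linear click model can refit it on the whole click log, or it can keep a small summary and update that online. We determine the worst-case cost of the second choice for contextual bandits in the dependent click model, with a known nondecreasing Lipschitz link. Let $n$ be the horizon, $d$ the dimension, $M$ the number of bits kept between rounds, and $\kappa$ the ratio of the largest to the smallest slope of the link. Put $\Gamma=\min\{\kappa,\,n^{1/3},\,\max\{1,\sqrt{n/M}\}\}$. For fixed numbers of items and positions, and attraction probabilities bounded away from one, we give an algorithm with $\tilde O(M+d^2)$ bits and regret $\tilde O(d\sqrt{\Gamma n})$ on arbitrary contexts. We prove a lower bound of $n^{-o(1)}\sqrt{\Gamma n}$ for every agent with $M$ bits, for two explicit links: a leaky hinge, and a logistic curve with accidental clicks and parameter norm $\ln^3 n$. It holds already with two items, one position, i.i.d. contexts and $d=O(\log^2 n)$. For these links with $\kappa\ge n^{\Omega(1)}$, regret $n^{1/2+o(1)}$ therefore requires $n^{1-o(1)}$ bits, although the model has only $O(\log^2 n)$ parameters.

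## 1 Introduction

A web recommender sees far more sessions than it can afford to revisit. It normally folds each session into a fixed-size state, such as a parameter vector and a covariance matrix, and then discards the session. For linear regression this loses nothing, because least squares can be computed from such a state. Click probabilities, however, are usually modeled by a nonlinear link $\mu$ applied to a linear score, and it is less clear what is lost in that case.

The dependent click model (DCM) [2] describes a user who scans a list and may click several items before being satisfied. Katariya et al. [3] turned it into a bandit problem. Liu, Li and Zhang [1] added contexts and a generalized linear attraction model in the sense of [4]. They state a regret bound of order $\kappa d\sqrt n$ for an algorithm that refits on all past samples, where $\kappa$ is the ratio of the largest to the smallest slope of $\mu$. Because the sample set keeps growing, they also propose a gradient variant that keeps one vector and one $d\times d$ matrix. It has no guarantee and does worse in their experiments. We ask whether a better summary could close this gap, or whether a generalized linear model can force the agent to keep its log.

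Earlier algorithms suggest that a small summary should suffice. Online Newton steps give regret $\tilde O(\kappa d\sqrt n)$ with $O(d^2)$ numbers [5]. For the logistic link and related exponential families, one-pass methods even remove $\kappa$ from the leading term [6–8]. Those results use the fact that the noise is small wherever the link is flat, which fails as soon as users sometimes click by accident. For a general link, one position and a fixed number of items, the reduction of Foster and Rakhlin [9] gives regret $\tilde O(\sqrt{dn})$ with no dependence on $\kappa$ when memory is unrestricted. With the gradient method GLM-tron [10] it gives $O(n^{3/4})$. To our knowledge, this is the best previous $\kappa$-free rate with a state of size polynomial in $d$.

Known memory lower bounds for linear prediction and convex optimization stop at about $d^2$ bits [11–14]. Over finite fields, parity learning needs quadratic memory [15], and the requirement grows as the labels become noisier [16]. The work closest in spirit to our hard instance is that of Diakonikolas et al. [17]. They give statistical query evidence that efficiently learning a noisy halfspace to error $\varepsilon$ takes about $1/\varepsilon^2$ samples, although about $1/\varepsilon$ suffice statistically. Our lower bound concerns memory and regret, and places no restriction on computation.

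This paper makes three contributions. First, we prove an unconditional memory–regret lower bound for two explicit links, which remains polynomially above $\sqrt n$ for memories as large as $n^{1-\Omega(1)}$ when $\kappa\ge n^{\Omega(1)}$. Second, we give a one-pass estimator with $\tilde O(d^2)$ bits whose cumulative absolute error is $\tilde O(d\sqrt n)$ for every known nondecreasing Lipschitz link. It lowers the $\kappa$-free exponent of $n$ from $3/4$ to $2/3$, at the cost of a factor $d$. Third, we build from it an algorithm that matches the lower bound along the whole tradeoff. The match is up to $n^{o(1)}$ when the numbers of items and positions are fixed and $50\log_2^2n\le d\le n^{o(1)}$.

## 2 Problem Formulation

We use the model of [1]. There are $n\ge2$ rounds, a set $E=[L]$ of items, and $K\le L$ positions. In round $t$ the agent sees a context $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|\le1$ for each item $a$. It then displays a list $A_t$ of $K$ distinct items. Item $a$ attracts the user with probability

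$$\bar w_t(a)=\mu(\theta_*^\top x_{t,a}),$$

where $\theta_*$ is unknown and $\|\theta_*\|\le1$. The user scans from the top and clicks each attractive item that she reaches. After a click at position $k$ she leaves satisfied with probability $\bar v_t(k)$. Given the past, all these events are independent. The agent observes only the clicks. It knows the order of the termination probabilities $\bar v_t(k)$, but need not know their values. Contexts and termination probabilities may depend on the past.

The probability that a list $A=(a_1,\dots,a_K)$ satisfies the user is

$$f(A,v,w)=1-\prod_{k=1}^K\bigl(1-v(k)w(a_k)\bigr).$$

On $[0,1]^E$ this function is nondecreasing and 1-Lipschitz in each $w(a)$. It is maximized by putting the $k$-th most attractive item in the $k$-th most terminating position [3]. The regret is

$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\Bigl(\max_Af(A,\bar v_t,\bar w_t)-f(A_t,\bar v_t,\bar w_t)\Bigr).$$

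For $K=1$ and $\bar v_t(1)=1$, this is the ordinary generalized linear contextual bandit with binary rewards.

The link $\mu:[-1,1]\to[0,1]$ is known, nondecreasing and Lipschitz. We extend it by constants outside $[-1,1]$. A larger bound on $\|\theta_*\|$ can be absorbed into $\mu$. Let $k_\mu$ and $c_\mu$ be the supremum and infimum of its difference quotients on $[-1,1]$. Set $\kappa=k_\mu/c_\mu$, with $\kappa=\infty$ if $c_\mu=0$. The lower bound uses two links, each with a base click rate $\beta\in(0,1/2)$:

$$\mu(z)=\beta\bigl(1+\max\{z,\,z/\kappa\}\bigr),\qquad \kappa\in[1,\infty],\tag{1}$$

$$\mu(z)=\beta+\frac{1-2\beta}{1+\exp(-z\ln^3n)}.\tag{2}$$

Link (1) is a leaky hinge with slope ratio $\kappa$. Link (2) is logistic regression with parameter norm $\ln^3n$, in which each outcome is flipped with probability $\beta$. Its slope ratio exceeds $n$ for large $n$.

An *agent with $M$ bits* carries one of at most $2^M$ states from each round to the next. Within a round it has unlimited time and workspace. It knows $t$ and may read an unlimited random string for free. It has no access to its earlier lists or clicks except through its state.

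Throughout, we write

$$\Gamma=\min\Bigl\{\kappa,\ n^{1/3},\ \max\{1,\sqrt{n/M}\}\Bigr\},\qquad\Lambda=\ln\bigl(3nd(1+k_\mu)^2\bigr).$$

## 3 Algorithm and Results

### 3.1 Algorithm

The algorithm combines two predictors. One has small absolute error and is used to order items of similar quality. The other has small squared error and guards against large mistakes. Both learn from a *sample stream*, by which we mean an adapted sequence of pairs $(x_i,y_i)$ with $\|x_i\|\le1$ and $y_i\in\{0,1\}$. Whether the stream continues, and the value of $x_i$, are determined before $y_i$ is drawn with conditional mean $\mu(\theta_*^\top x_i)$.

**The secant filter.** A Newton update weights a sample by the slope of the link at the current estimate. That slope can be zero, so we use the secant slope across a window of uncertainty. Given a sample budget $N\le n$, set

$$B=400\,d\Lambda^2,\qquad\eta=\sqrt{Bd\Lambda/N}.$$

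The state $(\theta,V)$ starts at $(0,I)$. For a context $x$, let $\sigma=\sqrt{x^\top V^{-1}x}$ and define

$$\phi(x)=\frac{\mu(\theta^\top x+\sigma)+\mu(\theta^\top x-\sigma)}2,\qquad\omega=\frac{\mu(\theta^\top x+\sigma)-\mu(\theta^\top x-\sigma)}2.$$

The prediction is $\phi(x)$. A sample with $x=0$ is predicted exactly and causes no update. Any other sample $(x,y)$ gives

$$V'=V+\frac{\omega^2}{B\sigma^2}xx^\top,\qquad\theta'=\theta+(\omega+\eta)\bigl(y-\phi(x)\bigr)\frac{V^{-1}x}\sigma.\tag{3}$$

We then project $\theta'$ onto the unit ball in the norm $\|z\|_{V'}=\sqrt{z^\top V'z}$, and round the state as described in Sect. 3.3. Rounding keeps $\theta$ in the ball, adds to $V$ a matrix between $0$ and $I$, and raises $\|\theta_*-\theta\|_V^2$ by at most $1/n$.

Evaluating the link at two symmetric points is borrowed from the unscented Kalman filter [21]. The potential below is that of the online Newton step [22], and the use of monotonicity goes back to GLM-tron [10].

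**Lemma 1.** *On any sample stream of length at most $N$, let $r_i=\mu(\theta_*^\top x_i)-\phi(x_i)$ be the error of the prediction made before the $i$-th update. Then*

$$\mathbb E\sum_i|r_i|\le2000\,d\Lambda^{5/2}\sqrt N+1,\qquad\mathbb E\sum_ir_i^2\le\frac{\kappa B^2}2+1.$$

*Proof.* Write $\lambda=\omega+\eta$. We first bound $\sum_i\lambda_i^2$ on every sample path. Since $\omega\le k_\mu\sigma$, we always have $I\preceq V\preceq(1+n(k_\mu^2+1))I\preceq e^\Lambda I$. Each update multiplies $\det V$ by at least $1+\omega^2/B$. Hence $\sum_i\omega_i^2\le2Bd\Lambda$, and

$$\sum_i\lambda_i^2\le2\sum_i\omega_i^2+2N\eta^2\le6Bd\Lambda.\tag{4}$$

Now consider one update. Put

$$\Phi=\|\theta_*-\theta\|_V^2,\qquad u=\frac{(\theta_*-\theta)^\top x}\sigma,\qquad\rho=ru+2\omega.$$

By the Cauchy–Schwarz inequality, $u^2\le\Phi$. We claim that

$$\rho\ge\max\{\omega|u|,\,|r|\},\qquad\text{and}\qquad r^2\le2\kappa\omega\rho\quad\text{if }\kappa<\infty.\tag{5}$$

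If $|u|<1$, the true score lies inside the window. Then $|r|\le\omega$ and $\rho\ge\omega$, which gives both claims.

If $|u|\ge1$, monotonicity gives $ru=|r||u|$ and $|r|\ge\omega$, which proves the first claim. For the second, note that

$$|r|\le\tfrac12k_\mu\sigma\bigl(|u-1|+|u+1|\bigr)=k_\mu\sigma|u|.$$

Since $|\theta^\top x|\le1$ and $\sigma\le1$, one half of the window lies in $[-1,1]$, so $2\omega\ge c_\mu\sigma$. Thus $r^2\le k_\mu\sigma\,ru\le2\kappa\omega\rho$.

Let $e=\lambda(y-\phi(x))$, so that $|e|\le\lambda$. By (3), the potential before projection and rounding equals

$$\Phi-2eu+e^2+\frac{\omega^2}B(u-e)^2.$$

Suppose that $|u|\le B/2$. By (5), the last term is at most $\omega^2|u|+\lambda^2\le\lambda\rho+\lambda^2$. Also

$$-2eu=-2\lambda\rho+4\lambda\omega+Z,\qquad Z=-2\lambda u\bigl(y-\mu(\theta_*^\top x)\bigr).$$

Projection does not increase the potential, so its new value satisfies

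$$\Phi'\le\Phi-\lambda\rho+6\lambda^2+Z+1/n.\tag{6}$$

The variables $Z_i\mathbf 1\{|u_i|\le B/2\}$ are martingale differences, each lying in a predictable interval of length at most $B\lambda_i$. By (4) and the maximal Azuma–Hoeffding inequality, all their partial sums stay below $B^2/8$, except with probability at most

$$\exp\Bigl(-\frac{2(B^2/8)^2}{6B^3d\Lambda}\Bigr)=\exp\Bigl(-\frac B{192\,d\Lambda}\Bigr)\le\frac1n.$$

On this event, induction on $j$ with (6) gives

$$\Phi_{j+1}+\sum_{i\le j}\lambda_i\rho_i\le2+36Bd\Lambda+\frac{B^2}8\le\frac{B^2}4.$$

Indeed, $\Phi_1\le1$ and $\rho_i\ge0$, so the bound at each step ensures $|u|\le B/2$ at the next. By (5), we get $\eta\sum_i|r_i|\le B^2/4$ and $\sum_ir_i^2\le\kappa B^2/2$. The exceptional event adds at most 1 to each expectation. ∎

**The buffer predictor.** When $\kappa$ is large, we control the squared error by storing samples. Let $\zeta=e^{-3\Lambda}$. Let $\tilde x$ denote $x$ with each coordinate rounded toward zero to a multiple of $\zeta$, and let $\Theta$ be the set of points of $\zeta\mathbb Z^d$ in the unit ball. From the stored samples $(\tilde x_j,y_j)$, the predictor outputs the average $\psi(x)$ of $\mu(\vartheta^\top\tilde x)$ over $\vartheta\in\Theta$, with weights proportional to

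$$\exp\Bigl(-\tfrac12\sum_j\bigl(y_j-\mu(\vartheta^\top\tilde x_j)\bigr)^2\Bigr).$$

**Lemma 2.** *Starting from an empty buffer, on any sample stream of length at most $n$,*

$$\mathbb E\sum_i\bigl(\psi(x_i)-\mu(\theta_*^\top x_i)\bigr)^2\le8d\Lambda+1.$$

*Proof.* The square loss on $[0,1]$ is $\frac12$-exp-concave. So on every sequence, the total square loss of $\psi$ exceeds that of any $\vartheta\in\Theta$ by at most $2\ln|\Theta|$ [25, Sect. 3.3]. Here $|\Theta|\le(3/\zeta)^d\le e^{4d\Lambda}$. Take $\vartheta=\tilde\theta_*$, whose predictions are within $2k_\mu\sqrt d\,\zeta\le1/n$ of the true means. On taking expectations, the variances of the labels cancel. ∎

**Choosing the list.** In each round the agent selects at most one item as a *probe*, and it learns only from probes. An item is probed less often the further it appears to lie below the top $K$. This is inverse gap weighting [23, 9], used for lists in [24]. We cap the probing rate at $1/\Gamma$ even for the best items, so that the buffer fills slowly.

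---

**Algorithm 1.** Contextual DCM bandits with a memory budget

**Parameters:** $b=d\sqrt{\Gamma^3/n}$, $\;N=\lceil n/\Gamma\rceil$, $\;m=\lceil n/(d\Gamma^2)\rceil$.

**Predictors:** $\phi$ is the secant filter, restarted after every $N$ samples. If $\Gamma=\min\{\kappa,n^{1/3}\}$, set $\psi=\phi$. Otherwise $\psi$ is the buffer predictor, emptied after every $m$ samples.

**For** $t=1,\dots,n$:

1. Compute $\phi_a=\phi(x_{t,a})$ and $\psi_a=\psi(x_{t,a})$ for all $a$. Let $\psi^{(K)}$ be the $K$-th largest $\psi_a$.
2. Let $U_a$ be the point of $[\psi_a-b,\psi_a+b]$ nearest to $\phi_a$. Form the list $G$ that puts the item with the $k$-th largest $U_a$ in the $k$-th most terminating position.
3. Set $b_a=\max\{b,(\psi^{(K)}-\psi_a)/2\}$ and $p_a=b/(\Gamma Lb_a)$. Select item $a$ as the probe with probability $p_a$, and select no probe with the remaining probability.
4. If there is a probe outside $G$, let it replace the item of $G$ with the smallest $U$ value. Display the list.
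5. If there is a probe and nothing above it is clicked, give its context and click indicator to the predictors.

---

A user leaves only after a click, so the probe in Step 5 is certainly examined. The condition in that step involves only the items above the probe. The predictors therefore receive a sample stream in the sense above.

### 3.2 Results

Let $\alpha=(1-\mu(1))^{K-1}$, with $\alpha=1$ when $K=1$. This is a lower bound on the probability that nothing above a given position is clicked. The analogous quantity appears in the bounds of [3].

**Theorem 1.** *Let $\mu$ be any known nondecreasing Lipschitz link with $\alpha>0$, and let $M\ge1$. Algorithm 1 keeps $O((M+d^2)\Lambda)$ bits, and on every instance*

$$\mathcal R(n)\le C\,\frac{dL\Lambda^4}\alpha\sqrt{\Gamma n},$$

*where $C$ is an absolute constant. If $\Gamma=\min\{\kappa,n^{1/3}\}$, it keeps only $O(d^2\Lambda)$ bits.*

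In particular, for fixed $L$ and $\alpha$, one vector and one matrix suffice for regret $\tilde O(d\min\{\sqrt{\kappa n},\,n^{2/3}\})$.

*Proof.* Fix a round, condition on the past and on the contexts, and write $w_a=\bar w_t(a)$. Call an item *near* if $b_a=b$ and *far* otherwise. Define

$$e_a=|\phi_a-w_a|\,\mathbf 1\{a\text{ is near}\}+\bigl(|\psi_a-w_a|-b_a\bigr)_+.$$

We first bound the regret of $G$. Since $|U_a-\psi_a|\le b$ for all $a$, the $K$-th largest $U$ value is within $b$ of $\psi^{(K)}$. A far item has $U_a\le\psi_a+b<\psi^{(K)}-b$, so $G$ contains only near items.

Set $U'_a=U_a$ for near items and $U'_a=\psi^{(K)}-b$ for far items. Then $U'\in[0,1]^E$, and $G$ maximizes $f(\cdot,\bar v_t,U')$. For a near item, $|U'_a-w_a|\le e_a$, because projection onto an interval is 1-Lipschitz. For a far item, $U'_a=\psi_a+2b_a-b\ge\psi_a+b_a$, so $(w_a-U'_a)_+\le e_a$. For an optimal list $A^*$ it follows that

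$$f(A^*,\bar v_t,w)-f(G,\bar v_t,w)\le\sum_{a\in A^*}(w_a-U'_a)_++\sum_{a\in G}(U'_a-w_a)_+\le\sum_{a\in E}e_a.$$

Next suppose that a probe $a\notin G$ replaces the item $a'$. We have

$$w_{a'}\le\psi^{(K)}+b+e_{a'},\qquad w_a\ge\psi_a-b_a-e_a\ge\psi^{(K)}-3b_a-e_a.$$

The replacement therefore costs at most $4b_a+e_a+e_{a'}$. Since $\sum_ap_ab_a=b/\Gamma$, the expected regret of the round is at most

$$\frac{4b}\Gamma+2\sum_{a\in E}e_a.\tag{7}$$

Near items have $p_a=1/(\Gamma L)$, and $(z-b_a)_+\le z^2/(4b_a)$ for every $z$. Hence

$$e_a\le\Gamma Lp_a\Bigl(|\phi_a-w_a|+\frac{(\psi_a-w_a)^2}{4b}\Bigr).$$

Item $a$ produces a sample with probability at least $\alpha p_a$. Let $\mathcal E_1$ be the expected total absolute error of $\phi$ on the samples, and let $\mathcal E_2$ be the expected total squared error of $\psi$ on them. Summing (7) over the rounds and substituting $b$ gives

$$\mathcal R(n)\le4d\sqrt{\Gamma n}+\frac{2\Gamma L}\alpha\,\mathcal E_1+\frac L{2\alpha d}\sqrt{\frac n\Gamma}\;\mathcal E_2.\tag{8}$$

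The expected number of samples is at most $n/\Gamma$, so the filter is started at most twice in expectation. Applying Lemma 1 conditionally at each start gives $\mathcal E_1=O(d\Lambda^{5/2}\sqrt{n/\Gamma})$. For the last term of (8) there are three cases.

- If $\Gamma=n^{1/3}$, then $b\ge1$. The second summand of every $e_a$ is zero, so the last term can be omitted.
- If $\Gamma=\kappa$, then $\psi=\phi$, and Lemma 1 gives $\mathcal E_2=O(\Gamma d^2\Lambda^4)$.
- Otherwise the buffer is started at most $1+n/(\Gamma m)\le1+d\Gamma$ times in expectation, and Lemma 2 gives $\mathcal E_2=O(\Gamma d^2\Lambda)$.

In each case (8) yields the regret bound. The memory is counted in Sect. 3.3. ∎

Our main result is that no agent can do substantially better.

**Theorem 2.** *Fix $L>K\ge1$, termination probabilities $\bar v\in(0,1]^K$, a base rate $\beta\in(0,1/2)$ and $\delta>0$. There is an $n_0$ such that the following holds for all $n\ge n_0$, $d\ge50\log_2^2n$ and $M\ge1$. Let $\mu$ be link (1), with any $\kappa\in[1,\infty]$, or link (2). There is a distribution of i.i.d. contexts under which every agent with $M$ bits has*

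$$\mathcal R(n)\ge n^{-\delta}\sqrt{\Gamma n}$$

*for some $\theta_*$ in the unit ball. This remains true if the agent knows $\bar v$ and can read all past and future contexts for free.*

The proof is in Sect. 4. The corner of link (1) plays no role. It can be smoothed while moving the link by at most $n^{-2}$ and keeping $k_\mu$ and $c_\mu$. By coupling the attractions, this changes the regret of any agent by $O(L)$. The bound thus also holds for smooth, strictly increasing links, as assumed in [1].

**Corollary 1.** *In the setting of Theorem 2, suppose also that $d\le n^{o(1)}$ and $M=n^\gamma$ for a fixed $\gamma>0$. Then the minimax regret of agents with $M$ bits is $n^{\pm o(1)}\sqrt{\Gamma n}$. For link (2), and for link (1) with $\kappa\ge n^{1/3}$, it is as follows.*

| Memory exponent | Minimax regret |
|---|---|
| $0<\gamma\le1/3$ | $n^{2/3\pm o(1)}$ |
| $1/3\le\gamma\le1$ | $n^{(3-\gamma)/4\pm o(1)}$ |
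| $\gamma\ge1$ | $n^{1/2\pm o(1)}$ |

*Proof.* Theorem 2 gives the lower bound. For both links, $\alpha$ is bounded below by a constant and $\Lambda=O(\log n)$. Run Algorithm 1 with budget $M/(C'\Lambda)$ for a large constant $C'$. It then fits in $M$ bits, and $\Gamma$ grows by a factor $O(\sqrt\Lambda)$. ∎

Two consequences concern link (1). If $\kappa\le n^{1/3}$, an agent with at most $n/\kappa^2$ bits pays a factor $\sqrt\kappa$, up to $n^{o(1)}$, which an agent with the full log avoids. Also, throughout the first row of the table, the extra memory gives no polynomial gain over the vector and matrix of the secant filter.

### 3.3 Memory-Efficient Updates

We now specify the rounding of the filter. After the projection, round each coordinate of $\theta'$ toward zero to a multiple of $\zeta=e^{-3\Lambda}$. Round the entries of $V'$ symmetrically to multiples of $\zeta$, and add $d\zeta I$.

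The vector stays in the unit ball and moves by at most $\sqrt d\,\zeta$. The matrix increases by a matrix between $0$ and $2d\zeta I\preceq I$. Since $\|\theta_*-\theta\|\le2$ and $V\preceq e^\Lambda I$, the potential rises by at most $8d\zeta+4\sqrt d\,\zeta e^\Lambda\le1/n$. These are the properties used in Lemma 1.

Each stored number takes $O(\Lambda)$ bits, so the filter and the counters take $O(d^2\Lambda)$ bits. The buffer is used only when $\Gamma=\max\{1,\sqrt{n/M}\}$. In that case $md\le M+d$, so the buffer takes $O((M+d)\Lambda)$ bits.

Without the buffer, a round needs $O(Ld^2)$ arithmetic operations, $2L$ evaluations of $\mu$, a sort, and at most one matrix inversion and one projection of the kind used in [22]. The buffer predictor sums over $\Theta$ and takes time exponential in $d$. We do not claim that this version is computationally efficient.

## 4 Hard Instances

This section proves Theorem 2. The instance has one risky item. It beats the other items on a hidden fraction $p$ of the contexts, where its attraction rises by $\Delta$. An agent with the full log can locate these contexts from roughly $1/(p\Delta^2)$ observations.

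We split the rise into two parts. One has size about $p\Delta$ everywhere, so it cannot be detected from far fewer than $1/(p\Delta)^2$ observations. The other cannot be detected with far fewer than $1/(p\Delta^2)$ bits, even if the risky item is observed in every round.

### 4.1 Construction

Assume $\delta\le1/2$, and put $\varepsilon=\delta/2$ and $q=\lceil4/\varepsilon\rceil$. All asymptotic statements below are uniform in $M$, $\kappa$ and the agent. Set

$$\ell=\lfloor\log_2\Gamma\rfloor+1,\quad p=2^{-\ell},\quad\Delta=n^{-\varepsilon}\sqrt{\Gamma^3/n},\quad D=100\lceil\log_2n\rceil,\quad g=\Bigl\lceil\frac{4\ln n}{\ln D}\Bigr\rceil.$$

Then $1/(2\Gamma)\le p\le1/\Gamma$ and $n^{-3/4}\le\Delta\le n^{-\varepsilon}$. Also $g=o(\log n)$, and $\ell D+2\le d$ for large $n$.

For either link and large $n$, there are numbers $z_0,z_1,h$, each of absolute value at most $1/\ln^2n$, such that $\mu(z_0)=\beta+\Delta/2$, $\mu(z_1)=\beta+\Delta$, and

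$$\beta-\ell\Delta/\kappa\le\mu(z_1-jh)\le\beta+1/n\qquad(1\le j\le\ell).\tag{9}$$

For link (1), take $z_1=h=\Delta/\beta$ and $z_0=z_1/2$. For link (2), take $h=1/\ln^2n$. Then $\mu(-h)\le\beta+1/n$ and $\mu(0)=1/2$, so suitable $z_0$ and $z_1$ exist in $[-h,0]$.

Choose orthonormal vectors $\mathbf e_0$, $\mathbf e_1$ and $\mathbf e_{i,c}$ for $i\in[\ell]$ and $c\in[D]$. In every round, $L-1$ *safe* items have context $\mathbf e_0$. For the *risky* item, draw a string $c_t\in[D]^\ell$ uniformly and independently, and use the context

$$x_t=\frac1{\sqrt2}\,\mathbf e_1+\frac1{\sqrt{2\ell}}\sum_{i=1}^\ell\mathbf e_{i,c_t(i)}.$$

For a table of signs $s\in\{-1,1\}^{[\ell]\times[D]}$, define

$$\theta^s=z_0\mathbf e_0+\sqrt2\,z_1\mathbf e_1-\sqrt{2\ell}\,h\sum_{(i,c):\,s(i,c)=-1}\mathbf e_{i,c}.$$

We have $\|x_t\|=1$, and $\|\theta^s\|^2\le(3+2\ell^2D)/\ln^4n\le1$ for large $n$.

Safe items have attraction $\beta+\Delta/2$. The risky item has score $z_1-jh$, where $j$ counts the indices $i$ with $s(i,c_t(i))=-1$. Call round $t$ a *hit* if $j=0$. The indicator of a hit is

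$$\chi_t=\prod_{i=1}^\ell\frac{1+s(i,c_t(i))}2=p\sum_{J\subseteq[\ell]}\ \prod_{i\in J}s(i,c_t(i)).\tag{10}$$

The risky attraction is $\beta+\Delta$ in a hit and satisfies (9) otherwise. We compare the *null* instance $s\equiv-1$, which has no hits, with the *planted* instance, in which $s$ is uniformly random.

Let $c_v=2^{1-K}\min_k\bar v(k)$. For large $n$, safe attractions are at most $1/2$. If all other displayed items are safe, $f$ is therefore affine in the attraction of the remaining item, with slope at least $c_v$. There are at least $K$ safe items. So displaying the risky item outside a hit costs at least $c_v\Delta/4$, and omitting it in a hit costs at least $c_v\Delta/2$.

### 4.2 Proof of the Lower Bound

Write $\chi_t=\chi_t^{\rm lo}+\chi_t^{\rm hi}$, where $\chi_t^{\rm lo}$ collects the terms of (10) with $|J|\le2qg$. Since $\ell=O(\log n)$ and $2qg=o(\log n)$,

$$|\chi_t^{\rm lo}|\le p\sum_{j\le2qg}\binom\ell j\le p\,n^{o(1)}.\tag{11}$$

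Call the contexts *separated* if any two of the strings $c_1,\dots,c_n$ agree in at most $g$ places. This is the design property of Nisan and Wigderson [20]. By a union bound, it fails with probability at most $n^22^\ell D^{-g}\le1/n$.

**Lemma 3.** *Fix separated contexts, let $s$ be uniform, and put $X_S=\prod_{t\in S}\chi_t^{\rm hi}$ for $S\subseteq[n]$. If $S\ne T$ and $|S|,|T|\le q$, then $\mathbb E[X_SX_T]=0$. If $|S|=q$, then $\mathbb E[X_S^2]\le(2^{qg}p)^q$.*

*Proof.* Take a round $t$ in exactly one of $S$ and $T$. It shares at most $2qg$ of its $\ell$ signs with the other rounds of $S\cup T$. Every monomial of $\chi_t^{\rm hi}$ therefore contains a sign that occurs in no other factor of $X_SX_T$. Averaging over that sign proves the first claim.

For the second claim, the $q$ rounds of $S$ involve at least $q\ell-q^2g$ distinct signs. So the joint law of their sign vectors has density at most $2^{q^2g}$ with respect to $q$ independent uniform vectors. Finally, $\mathbb E[(\chi_t^{\rm hi})^2]\le\mathbb E[\chi_t^2]=p$ by Parseval's identity. ∎

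The next lemma turns this orthogonality into a statement about memory. A function $F:\{-1,1\}^n\to\{0,1\}$ has *width* at most $2^W$ if a machine can compute it by reading the input once, in order, with at most $2^W$ states after each step. We identify $F$ with its multilinear extension

$$F(\nu)=\sum_S\hat F(S)\,\nu^S,\qquad\nu^S=\prod_{t\in S}\nu_t.$$

For $\nu\in[-1,1]^n$, the value $F(\nu)$ is the probability that $F=1$ on independent signs with means $\nu_t$.

The proof uses the decomposition of Forbes and Kelley [18], which developed the principle of bounded independence plus noise [19]. We combine it with hypercontractivity, so that the loss is a power of $W$ and not of $2^W$.

**Lemma 4.** *Let $F$ have width at most $2^W$, where $W\ge1$. Let $\nu\in[-1,1]^n$ be random. Suppose that $\mathbb E[\nu^S\nu^T]=0$ for distinct sets $S,T$ of size at most $q$, and that $\mathbb E[(\nu^S)^2]\le\tau^q$ when $|S|=q$. Then*

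$$|\mathbb EF(\nu)-F(0)|\le2n(\tau W)^{q/2}.$$

*Proof.* Let $I_{t,j}$ be the indicator that the first $t$ signs lead to state $j$. Let $O_{t,j}$ be the output computed from state $j$ and the remaining signs. Then $F=\sum_jI_{t,j}O_{t,j}$ for each $t$. Grouping the sets of size at least $q$ by their $q$-th smallest element gives

$$F(\nu)=\sum_{|S|<q}\hat F(S)\nu^S+\sum_{t=1}^n\sum_jH_{t,j}(\nu)\,O_{t,j}(\nu),$$

where

$$H_{t,j}(\nu)=\sum_{|S|=q,\ \max S=t}\hat I_{t,j}(S)\,\nu^S.$$

The first sum has expectation $\hat F(\emptyset)=F(0)$. Also $0\le O_{t,j}(\nu)\le1$. By orthogonality,

$$\mathbb E|H_{t,j}(\nu)|\le\tau^{q/2}\Bigl(\sum_{|S|=q}\hat I_{t,j}(S)^2\Bigr)^{1/2}.$$

The hypercontractive inequality [26, Chap. 9] states that $\sum_Sz^{|S|}\hat I(S)^2\le\|I\|_{1+z}^2$ for $0\le z\le1$ and every real function $I$ on the uniform cube. Let $\pi_j$ be the mean of $I_{t,j}$, and take $z=1/W$. We obtain

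$$\mathbb E|H_{t,j}(\nu)|\le(\tau W)^{q/2}\,\pi_j^{W/(W+1)}.$$

Since $\sum_j\pi_j=1$, Hölder's inequality gives $\sum_j\pi_j^{W/(W+1)}\le2^{W/(W+1)}\le2$. Summing over $t$ finishes the proof. ∎

*Proof of Theorem 2.* Write the risky attraction probability in round $t$ as $\beta(1+\nu_t)$. We generate the attraction from a sign $\xi_t$ with mean $\nu_t$ and an independent coin with success probability $2\beta$. The item is attractive when $\xi_t=1$ and the coin succeeds.

Condition on separated contexts, these coins, the agent's random string, the safe attractions and the termination indicators. Their joint law does not depend on $s$. The whole interaction is now a deterministic function of $\xi$, and it uses $\xi_t$ only if the risky item is displayed in round $t$.

Let $F(\xi)$ be the indicator that the risky item is displayed at most $pn/4$ times. This function has two properties.

First, $F$ is computed by a decision tree of depth at most $pn/4$: simulate the agent, and stop as soon as it decides on one display too many. For signs with means $z,z'\in[-1/2,1/2]$, the relative entropy is at most $\frac43(z-z')^2$. The chain rule and Pinsker's inequality give

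$$|F(\nu)-F(\nu')|\le\sqrt{pn}\,\|\nu-\nu'\|_\infty\qquad\text{for }\nu,\nu'\in[-\tfrac12,\tfrac12]^n.\tag{12}$$

Second, $F$ has width at most $\min\{2^M(n+1),\,2^n\}$. One can keep either the agent's state and a counter, or all the signs read so far. Since $n/\Gamma^2\ge\min\{M,n\}$ and $n/\Gamma^2\ge n^{1/3}$, we may take $W=2n/\Gamma^2$ for large $n$.

Let $\nu(s)$ be the vector of sign means under $\theta^s$, and let $\nu^{\rm null}$ be this vector in the null instance. Define $\tilde\nu_t(s)=\Delta\chi_t^{\rm hi}/\beta$. We have $1/\kappa\le2p$, and $1/n\le\Delta p$ for large $n$. So (9) and (11) imply, for every $s$,

$$\|\nu(s)-\tilde\nu(s)\|_\infty\le\Delta p\,n^{o(1)},\qquad\|\nu^{\rm null}\|_\infty\le\Delta p\,n^{o(1)}.$$

Because $\Delta\le n^{-\varepsilon}$, all these vectors lie in $[-1/2,1/2]^n$ for large $n$. Moreover $\sqrt{pn}\,\Delta p\le n^{-\varepsilon}$. By (12),

$$|F(\nu(s))-F(\tilde\nu(s))|=o(1),\qquad|F(\nu^{\rm null})-F(0)|=o(1).\tag{13}$$

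By Lemma 3, the random vector $\tilde\nu(s)$ meets the conditions of Lemma 4 with $\tau=(\Delta/\beta)^22^{qg}p$. Since $\Delta^2pn/\Gamma^2\le n^{-2\varepsilon}$ and $2^{qg}=n^{o(1)}$, we have $\tau W\le n^{-\varepsilon}$ for large $n$. Hence

$$|\mathbb E_sF(\tilde\nu(s))-F(0)|\le2n\cdot n^{-\varepsilon q/2}\le2/n.\tag{14}$$

Combining (13) and (14), and removing the conditioning, gives

$$\mathbb P_{\rm planted}(F=1)\ge\mathbb P_{\rm null}(F=1)-o(1).\tag{15}$$

It remains to count hits in the planted instance. Averaging over both $s$ and the contexts, we have $\mathbb E\chi_t=p$. For $t\ne t'$ we have $\mathbb E[\chi_t\chi_{t'}]=p^2(1+1/D)^\ell\le e^{0.01}p^2$. Since $pn\ge n^{2/3}/2$, Chebyshev's inequality gives, for large $n$,

$$\mathbb P_{\rm planted}\Bigl(\sum_t\chi_t<\frac{pn}2\Bigr)\le\frac4{pn}+4(e^{0.01}-1)\le0.05.\tag{16}$$

Suppose that $\mathbb P_{\rm null}(F=1)\le1/2$. Then, with probability at least $1/2$, the agent displays the risky item more than $pn/4$ times in the null instance. Its regret there is at least $c_v\Delta pn/32$.

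Otherwise, (15) and (16) show that with probability at least $0.4$ the agent omits the risky item in at least $pn/4$ hits of the planted instance. Its regret averaged over $s$, and hence its regret for some $s$, is at least $c_v\Delta pn/20$.

In both cases, for some $\theta_*$ and all large $n$,

$$\mathcal R(n)\ge\frac{c_v\Delta pn}{32}\ge\frac{c_v}{64}\,n^{-\varepsilon}\sqrt{\Gamma n}\ge n^{-\delta}\sqrt{\Gamma n}.\qquad∎$$

## 5 Conclusion

We have shown that replacing the click log by a compact summary can cost a polynomial factor in regret, whatever the summary is. For links (1) and (2), fixed $L>K$, $50\log_2^2n\le d\le n^{o(1)}$ and memory $n^\gamma$, the minimax regret is $\sqrt{\Gamma n}$ up to $n^{o(1)}$. The obstruction comes from a region where the link is nearly flat while the clicks remain noisy. When $\kappa\ge n^{1/3}$, a single vector and matrix achieve the exponent $2/3$, and improving that exponent takes more than $n^{1/3}$ bits.

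The lower bound does not cover the pure logistic link. The upper bound is not claimed to be tight in $d$, $L$ or $\alpha$, and unlike the bound stated in [1] it depends on $L$. We also leave open whether a polynomial-time agent with the full log can beat the exponent $2/3$ for all monotone links.
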